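# A stationary bilevel certificate for the transient feasibility of bookings in gas networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A booking in the European entry-exit gas market obliges the network operator to transport whatever traders nominate within their capacities. Bookings are validated with stationary models, although nominations change over time and the gas stored in the network cannot be reset in between. We show that a stationary test does control transient operation if the stored gas is treated as one more trader. We consider spatially discretized, friction-dominated flows without a pressure-regulated node. Active elements must not lie on cycles and must be able to realize an interval of flows, which excludes minimum-flow thresholds. We augment the booking by entry and exit capacities proportional to the volume of each node. If every nomination of the augmented booking has a stationary state with potential differences at most $\Gamma$, then a feedback strategy keeps all potential differences at most $K\Gamma$, for all times and all time-varying loads within the original booking. The constant $K$ is large, but it depends only on the nonlinearity of the storage law. It is independent of the size and topology of the network and of the number of active elements. For passive networks with power-law pipes and temporarily unbalanced loads, we prove a converse. It is capped by the imbalance tolerance, and its constant also depends on the exponent and on the ratio of total entry and exit capacities.

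**Keywords** Gas networks · Bookings · Transient flows · Linepack · Active elements · Bilevel optimization

**Mathematics Subject Classification** 90B10 · 90C35 · 93C10 · 34C12

## 1 Introduction

In the European entry-exit system, traders buy the right to inject or withdraw gas up to a booked capacity. They may change their nominations throughout the term of the contract, and the transmission system operator (TSO) has to keep the pressures within bounds whatever they do. A booking is therefore a promise about all *sequences* of nominations.

The mathematical theory of bookings treats one nomination at a time. For passive networks, Labbé et al. (2020) characterize feasibility by the largest stationary difference of potentials, i.e., of squared pressures. This yields polynomial-time algorithms for trees and single cycles (Labbé et al. 2020, 2021), while the general problem is coNP-hard (Thürauf 2022). Compressors and control valves that do not lie on cycles are treated by Aßmann et al. (2019) and Plein et al. (2022). The latter authors obtain a bilevel problem whose lower level answers each nomination by shifting the potentials of every passive subnetwork by a constant.

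Physically, such a shift changes the amount of gas stored in the subnetwork, the so-called linepack. The TSO cannot choose it anew for every nomination, because the gas first has to be moved there. This raises the question of whether a stationary bilevel problem can certify the promise that a booking makes.

Transient gas networks are usually optimized for a given scenario and a finite horizon; see, e.g., Hennings et al. (2021). The robust result closest to ours is the monotonicity theorem of Misra et al. (2020), by which two extreme load profiles enclose all trajectories. Without a pressure-regulated node, however, the two extremes of a booking fill and empty the network, so they give no bound that is uniform in time. Averaging over time does not help either. Groß et al. (2018) show in a multi-stage model that time-varying nonlinear flows can outperform stationary ones by arbitrarily large factors.

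We answer the question in the affirmative, up to a constant factor. Let $\Phi(b)$ be the largest stationary potential difference that traders can force under a booking $b$, and let $\Psi_W(b)$ be its transient counterpart. Here, $W\in[0,\infty]$ limits how far imbalances may move the mean potential, so $W=0$ means that nominations are always balanced. We define an explicit augmented booking $\hat b$, in which every node holds additional capacity proportional to its volume, and prove

$$\Psi_W(b)\le K\,\Phi(\hat b).$$

This holds for spatially discretized flows without inertia and for arbitrary continuous monotone flow laws. The active elements must lie on no cycle and must realize an interval of flows. The constant depends only on a parameter $\kappa$ of the storage law, which for an ideal gas is the ratio of the largest to the smallest pressure. For passive networks with power-law pipes and $0<W<\infty$, we also prove

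$$\Psi_W(b)\ge\min\{W/2,\ \Phi(\hat b)/K'\},$$

where $K'$ depends only on $\kappa$, the exponent, and the ratio of total entry and exit capacities. To the best of our knowledge, no size-independent bounds of this kind were known for networks without a pressure-regulated node. Our constants are far too large for direct use in planning.

The passive case is a nonlinear relative of the equivalence between mixing times and hitting times of large sets for reversible Markov chains (Aldous 1982; Oliveira 2012; Peres and Sousi 2015; Sousi and Winkler 2014). This analogy guided our approach, but those results concern linear dynamics without control. Besides monotonicity, we use the smoothing estimate for gradient flows (Brézis 1973), the fixed-point argument for variational inequalities (Hartman and Stampacchia 1966), and envelopes as in the theory of viscosity solutions (Crandall et al. 1992). We prove the versions that we need.

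Section 2 introduces the model, and Sect. 3 explains the obstacles. In Sect. 4, we choose set points for a single period. Section 5 assembles them into a strategy and proves the upper bound. The converse follows in Sect. 6, and Sect. 7 discusses what remains open.

## 2 Problem description

Let $G=(V,A)$ be a weakly connected directed graph. For $x\in\mathbb R^V$ and $S\subseteq V$, we write $x(S):=\sum_{u\in S}x_u$. The *spread* of $x$ is $\operatorname{sp}(x):=\max x-\min x$. Adding a scalar to a vector means adding it to every component.

Each arc $a=(u,v)$ has two continuous and nondecreasing functions $f_a^-\le f_a^+$ on $\mathbb R$. Potentials $\pi$ and flows $q$ have to satisfy

$$f_a^-(\pi_u-\pi_v)\le q_a\le f_a^+(\pi_u-\pi_v).\tag{1}$$

An arc is a *pipe* if $f_a^-=f_a^+$. Otherwise it is an *active element*, and the TSO chooses its flow within (1). A network without active elements is *passive*.

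**Example 2.1** Let $h_a(y):=\operatorname{sgn}(y)\sqrt{|y|/\Lambda_a}$ with $\Lambda_a>0$, and let $\Delta_a^+\ge0$. A *Weymouth network* consists of the following arcs.

| Arc | $f_a^-(y)$ | $f_a^+(y)$ |
|---|---|---|
| Pipe | $h_a(y)$ | $h_a(y)$ |
| Compressor | $h_a(y)$ | $h_a(y+\Delta_a^+)$ |
| Control valve | $h_a(\min\{y,0\}+\max\{y-\Delta_a^+,0\})$ | $h_a(y)$ |

As in Plein et al. (2022), a compressor raises and a control valve lowers the potential by at most $\Delta_a^+$. Our model differs in two respects. First, active elements have a positive resistance, which may be arbitrarily small. Second, they have no minimum-flow thresholds, so a control valve may close and a compressor may throttle a reverse flow.

We use signed loads and allow a node to be both an entry and an exit.

**Definition 2.2** A *booking* is a pair $b=(b^+,b^-)$ of entry and exit capacities in $\mathbb R^V_{\ge0}$. Its *load flows* and *nominations* are

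$$L(b):=\{\ell\in\mathbb R^V:-b^-\le\ell\le b^+\},\qquad N(b):=\{\ell\in L(b):\ell(V)=0\}.$$

We set $B^\pm:=b^\pm(V)$ and assume that $B:=\max\{B^+,B^-\}>0$.

Let $(\operatorname{div}q)_u$ be the flow leaving $u$ minus the flow entering $u$. A *stationary state* for $\ell$ is a pair $(\pi,q)$ that satisfies (1) and $\operatorname{div}q=\ell$.

**Definition 2.3** The *stationary value* of $b$ is

$$\Phi(b):=\sup_{\ell\in N(b)}\ \inf\{\operatorname{sp}(\pi):(\pi,q)\text{ is a stationary state for }\ell\}.$$

If all nodes have the potential bounds $[\pi^-,\pi^+]$, then $\Phi(b)-(\pi^+-\pi^-)$ is the counterpart in our model of the bilevel problem (5) of Plein et al. (2022).

For transient flows, we use a lumped friction-dominated model; cf. Section IV of Misra et al. (2020). Node $u$ stores the amount $\rho_u(\pi_u)$ of gas. The function $\rho_u:\mathbb R\to\mathbb R$ is continuously differentiable with

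$$c_u\le\rho_u'\le\kappa c_u$$

for some $c_u>0$ and $\kappa\ge1$. We call $c_u$ the *volume* of $u$ and set

$$C:=c(V),\qquad \mu:=c/C,\qquad \beta:=B/C.$$

For an ideal gas, $\rho_u$ is a multiple of $\sqrt{\pi_u}$ on the operating range, and we extend it affinely. The dynamics are given by (1) and

$$\frac{d}{dt}\rho_u(\pi_u)=\ell_u(t)-(\operatorname{div}q)_u,\qquad u\in V.\tag{2}$$

The *level* of $\pi$ is the number $\lambda$ with $\sum_u\rho_u(\lambda)=\sum_u\rho_u(\pi_u)$. It lies between $\min\pi$ and $\max\pi$, and it is constant as long as $\ell(t)$ is a nomination.

A *feedback* assigns to each arc $a=(u,v)$ a flow $q_a=Q_a(\pi_u,\pi_v)$ that satisfies (1). We require $Q_a$ to be continuous, nondecreasing in $\pi_u$, and nonincreasing in $\pi_v$. A *strategy* divides time into periods of equal length. At the start of each period, it selects a feedback based on the potentials observed so far.

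**Definition 2.4** For $W\in[0,\infty]$, the *transient value* of $b$ is

$$\Psi_W(b):=\inf_{\text{strategies}}\ \sup\ \operatorname{sp}(\pi(t)).$$

The supremum is over all initial states of spread zero, all measurable $\ell:[0,\infty)\to L(b)$, and all times $t$ up to which the level has stayed within $W$ of its initial value.

We adopt the structural assumption of Aßmann et al. (2019) and Plein et al. (2022). It does not restrict cycles that consist of pipes.

**Assumption 1** Every active element is a bridge of $G$.

Finally, we let the linepack book capacity of its own.

**Definition 2.5** The *augmented booking* is $\hat b:=(b^++12\kappa^2\beta c,\ b^-+12\kappa^2\beta c)$.

Our assumptions are invariant under shifting the origin of the potentials. They are also invariant under *reflection*, which negates $\pi$, $q$, and $\ell$, exchanges $b^+$ and $b^-$, and replaces $\rho_u(y)$ and $f_a^\pm(y)$ by $-\rho_u(-y)$ and $-f_a^\mp(-y)$.

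## 3 Why time-varying load flows are difficult

We start with the standard comparison principle, in a form that also yields stability. Let $\rho(x):=(\rho_u(x_u))_{u\in V}$, and let $(\cdot)_+$ denote the positive part.

**Lemma 3.1** *Fix a feedback and write $F(\pi)$ for the resulting vector $\operatorname{div}q$. Let $\ell,\tilde\ell$ be bounded and measurable, and let $x,y$ be absolutely continuous with*

$$\tfrac{d}{dt}\rho(x)\le\ell-F(x),\qquad \tfrac{d}{dt}\rho(y)\ge\tilde\ell-F(y).$$

*Then, almost everywhere,*

$$\frac{d}{dt}\sum_u\big(\rho_u(x_u)-\rho_u(y_u)\big)_+\le\sum_u(\ell_u-\tilde\ell_u)_+.$$

*In particular, $x(0)\le y(0)$ and $\ell\le\tilde\ell$ imply $x\le y$. Moreover, (2) has a unique global solution for every initial state.*

**Proof** Let $Z:=\{u:x_u>y_u\}$. Almost everywhere, the derivative is at most $(\ell-\tilde\ell)(Z)-(F(x)-F(y))(Z)$. An arc leaving $Z$ carries at least as much flow under $x$ as under $y$, and an arc entering $Z$ carries at most as much. Hence $F(x)(Z)\ge F(y)(Z)$, which proves the inequality and uniqueness.

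Local existence follows from Carathéodory's theorem in the variables $\rho(\pi)$. By (1), $F$ is bounded on constant vectors. Comparison with $\pm k(1+t)$ for a large $k$ therefore excludes blow-up. ∎

For a fixed feedback, all trajectories thus lie between those for $\ell=b^+$ and $\ell=-b^-$. However, the amounts of gas in these two trajectories drift apart at rate $B^++B^-$.

The value $\Phi(b)$ does not give a bound either. Consider Weymouth pipes $(s,t)$ and $(t,v)$ with $\Lambda_{(s,t)}=1$, and let $\rho_u(y)=y$ at all nodes. With unit capacities at the entry $s$ and the exit $t$, we have $\Phi(b)=1$. Now inject at $s$ for $3W$ time units without withdrawing. As $\Lambda_{(t,v)}\to\infty$, the potential of $v$ does not move, while the mean potential of $s$ and $t$ rises by $3W/2$. Hence $\Psi_W(b)\ge W$ if $\Lambda_{(t,v)}$ is large. The augmented booking detects this bottleneck.

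A natural strategy is to send gas from the nodes of high potential to those of low potential, using a stationary state of $\hat b$ as a routing plan. Two obstacles arise. First, a receiving node may be small and reach the highest potential almost at once. Which nodes do so depends on the plan, and every change of plan costs a fixed amount in the potential estimate. Second, lowering the highest potential and supporting the lowest one require different settings of the same active elements. We resolve the first obstacle by a fixed-point argument and the second by making the settings depend on the local potential.

## 4 Set points for a single period

In Sects. 4 and 5, we suppose that Assumption 1 holds and fix $\Gamma>0$ such that

$$\text{every }e\in N(\hat b)\text{ has a stationary state of spread at most }\Gamma.\tag{3}$$

The length $T$ of a period and the length $t_0$ of its initial part are

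$$T:=4\Gamma/\beta,\qquad t_0:=T/(56\kappa^2).$$

An arc that tries to carry the flow $s$ at the potential difference $y$ actually carries

$$[s]_a(y):=\max\{f_a^-(y),\ \min\{s,f_a^+(y)\}\}.$$

This function is continuous, nondecreasing in $s$ and $y$, and 1-Lipschitz in the *set point* $s$. For a pipe, it does not depend on $s$.

For an active element $a$, let $V_a$ be the component of $G-a$ that contains the tail of $a$. For $e\in N(\hat b)$, let $F^e(\pi)$ be the vector $\operatorname{div}q$ that results from the set points $e(V_a)$. The next lemma rests on the fact that a nomination determines the flows on bridges; see Ríos-Mercado et al. (2002) and Theorem 4.2 of Plein et al. (2022).

**Lemma 4.1** *For every $e\in N(\hat b)$, there is $w\in[0,\Gamma]^V$ with $F^e(w)=e$.*

**Proof** Take a stationary state $(w,q)$ from (3) and shift it so that $\min w=0$. Summing $\operatorname{div}q=e$ over $V_a$ gives $q_a=e(V_a)$ for every active element $a=(u,v)$. By (1), we have $[q_a]_a(w_u-w_v)=q_a$. ∎

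In our routing plans, all entries inject at full capacity and all nodes release linepack. The gas is delivered according to a distribution in the nonempty polytope

$$\Sigma:=\{\sigma\in\mathbb R^V:0\le\sigma\le4\kappa\mu,\ \sigma(V)=1\}.$$

We call the nodes with $\sigma_u>0$ *receivers* and define

$$g(\sigma):=(B^++2\kappa B)\sigma-2\kappa\beta c,\qquad e(\sigma):=b^+-g(\sigma).$$

The components of $e(\sigma)$ sum to zero, and

$$-2\kappa\beta c\le g(\sigma)\le12\kappa^2\beta c,\qquad \|g(\sigma)\|_1\le5\kappa B.\tag{4}$$

Hence $e(\sigma)\in N(\hat b)$. We study the auxiliary trajectory

$$\tfrac{d}{dt}\rho(z)=b^+-F^{e(\sigma)}(z),\qquad t\in[0,T],\tag{5}$$

and its peaks $v_u:=\max_{t\in[t_0,T]}z_u(t)$. This trajectory does not depend on the traders, so the TSO knows it in advance. We first show that the receivers can be placed at nodes that stay low under their own plan.

**Lemma 4.2** *For every initial state $z(0)$, there is $\sigma\in\Sigma$ with the following property. If $\xi\in\mathbb R$ satisfies $\mu(\{u:v_u<\xi\})>1/(4\kappa)$, then $v_u<\xi$ holds for all receivers.*

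**Proof** The set points are affine in $\sigma$, and the flows are 1-Lipschitz in the set points. A small change of $\sigma$ therefore acts in (5) as a uniformly small change of the load. By Lemma 3.1, the vector $v=v(\sigma)$ is continuous in $\sigma$.

By Brouwer's theorem, the map that sends $\sigma$ to the Euclidean projection of $\sigma-v(\sigma)$ onto $\Sigma$ has a fixed point $\sigma$. This point minimizes $\langle v(\sigma),\cdot\rangle$ over $\Sigma$.

Let $S:=\{u:v_u<\xi\}$. Since $4\kappa\mu(S)>1$, some $u\in S$ has $\sigma_u<4\kappa\mu_u$. If there were a receiver outside $S$, moving weight from it to $u$ would contradict minimality. ∎

Next, we estimate what happens during one period. To this end, let

$$H(z):=\frac1C\sum_u\int_0^{z_u}y\,\rho_u'(y)\,dy\ \ge0,\qquad \delta:=\sum_u\mu_u\big(v_u-z_u(T)\big)\ \ge0.$$

**Lemma 4.3** *For every $\sigma\in\Sigma$, each solution of (5) has the following properties.*

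*(a) For $0\le t\le t'\le T$, we have $\max z(t')\le\max z(t)+50\kappa^2\Gamma$ and $\min z(t')\ge\min z(t)-50\kappa^2\Gamma$.*

*(b) If $z_u(t)<\max z(t)-\Gamma$ for all receivers $u$ and all $t\in[t_0,T]$, then $\max z(T)\le\max z(0)-6\Gamma$.*

*(c) If $M\ge\Gamma$ and $0\le z\le2M$ on $[0,T]$, then*

$$\delta^2\le56\kappa^2\big(H(z(0))-H(z(T))+42\kappa M\Gamma\big).$$

**Proof** Write $e=e(\sigma)$ and $g=g(\sigma)$. Take $w$ from Lemma 4.1 and let $x:=z-w$, so that $z-\Gamma\le x\le z$. Then

$$\rho_u'(z_u)\,\dot x_u=g_u-P_u(x),\qquad P(x):=F^e(w+x)-F^e(w).\tag{6}$$

The vector $P(x)$ is the divergence of arc flows $\psi_a(x_u-x_v)$, where each $\psi_a$ is continuous and nondecreasing with $\psi_a(0)=0$.

(a) We have $P_u(x)\ge0$ at every node where $x$ is maximal and $P_u(x)\le0$ at every node where it is minimal. By (4) and (6), $\max x$ rises at rate at most $12\kappa^2\beta$, and $\min x$ falls at rate at most $2\kappa\beta$. As $\beta T=4\Gamma$, each of these changes is at most $48\kappa^2\Gamma$. Passing from $x$ to $z$ costs another $\Gamma$.

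(b) On $[t_0,T]$, every receiver satisfies $x_u\le z_u<\max z-\Gamma\le\max x$. Every node where $x$ is maximal thus has $g_u=-2\kappa\beta c_u$, and (6) gives $\dot x_u\le-2\beta$. Consequently,

$$\max x(T)-\max x(0)\le12\kappa^2\beta t_0-2\beta(T-t_0)\le14\kappa^2\beta t_0-8\Gamma=-7\Gamma.$$

Passing to $z$ proves the claim.

(c) Let $E(x):=\sum_{a=(u,v)}\int_0^{x_u-x_v}\psi_a(y)\,dy$. Then $\nabla E=P$ and $0\le E(x)\le\langle P(x),x\rangle$. Since $|x_u|\le2M$, it follows from (4) that

$$J(t):=E(x(t))-\langle g,x(t)\rangle+10\kappa BM\ge0.$$

By (6), we have $\dot J=-\sum_u\rho_u'(z_u)\dot z_u^2\le-\sum_uc_u\dot z_u^2$. In particular, $J$ is nonincreasing. Using $v_u-z_u(T)\le\int_{t_0}^T|\dot z_u|\,dt$ and the Cauchy–Schwarz inequality, we obtain

$$\delta^2\le\frac TC\int_{t_0}^T\sum_uc_u\dot z_u^2\,dt\le\frac TC\,J(t_0)\le\frac{56\kappa^2}{C}\int_0^TJ\,dt.\tag{7}$$

Furthermore,

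$$C\,\frac{d}{dt}H(z)=\langle x,g-P(x)\rangle+\frac{d}{dt}\langle w,\rho(z)\rangle\le-J+10\kappa BM+\frac{d}{dt}\langle w,\rho(z)\rangle.$$

The term $\langle w,\rho(z)\rangle$ changes by at most $2\kappa CM\Gamma$ over the period, and $BT=4C\Gamma$. Integration yields

$$\int_0^TJ\,dt\le C\big(H(z(0))-H(z(T))+42\kappa M\Gamma\big).$$

Together with (7), this proves (c). ∎

To summarize, the highest potential falls in every period in which the receivers stay low. If instead a substantial part of the volume moves far, then $H$ has to decrease.

## 5 The transient guarantee

We group $n$ consecutive periods into a *phase*, where

$$n:=\lceil 2.1\cdot10^5\kappa^7\rceil,\qquad R:=50\kappa^2n\Gamma,\qquad M:=40\kappa R.$$

### 5.1 Lowering the highest potential

Since $H$ is nonnegative, it can decrease substantially in only a few periods of a phase.

**Lemma 5.1** *Let $z(0)\in[R,M]^V$ and $\mu(\{u:z_u(0)=R\})\ge1/2$. In each of $n$ consecutive periods, let $z$ follow (5), with $\sigma$ chosen by Lemma 4.2 for the state at the start of that period. Then $0\le z\le M+R$ throughout the phase, and $\max z(nT)\le M-5n\Gamma$.*

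**Proof** The bounds $0\le z\le M+R$ follow from Lemma 4.3(a). If $\max z(t)\le M-2R$ at some time, the same lemma gives $\max z(nT)\le M-R\le M-5n\Gamma$. We may therefore assume that

$$\max z(t)>M-2R\qquad\text{for all }t\in[0,nT].\tag{8}$$

Call a period *calm* if its value of $\delta$ is at most $M/(8\kappa)$. We sum Lemma 4.3(c) over the phase. Since $H(z(0))\le\kappa M^2/2$ and $42n\Gamma\le M/2$, the sum of all $\delta^2$ is at most $56\kappa^3M^2$. Hence at most $3584\kappa^5$ periods are not calm.

Next, we show that the network always has room for more gas. Initially,

$$\sum_u\big(\rho_u(M+R)-\rho_u(z_u)\big)\ge C(M+R)/2.$$

During the phase, this sum decreases by $B^+nT\le4nC\Gamma\le CR/2$. All its terms stay nonnegative, so $\rho_u'\le\kappa c_u$ implies

$$\sum_u\mu_u\big(M+R-z_u(t)\big)\ge\frac{M}{2\kappa}\qquad\text{for all }t\in[0,nT].$$

Now consider a calm period with peaks $v$, and let $S:=\{u:v_u<M-3R\}$. The last inequality, taken at the end of the period, gives

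$$\frac{3M}{8\kappa}\le\sum_u\mu_u(M+R-v_u)\le(M+R)\,\mu(S)+4R.$$

If $\mu(S)\le1/(4\kappa)$, the right-hand side would be less than $M/(4\kappa)+5R=3M/(8\kappa)$. Thus $\mu(S)>1/(4\kappa)$, and all receivers lie in $S$ by Lemma 4.2. Because of (8) and $\Gamma\le R$, Lemma 4.3(b) applies.

Consequently, $\max z$ falls by at least $6\Gamma$ in every calm period and rises by at most $50\kappa^2\Gamma$ in every other period. Since $56\cdot3584\kappa^7\le n$, we conclude that

$$\max z(nT)\le M-6n\Gamma+56\kappa^2\Gamma\cdot3584\kappa^5\le M-5n\Gamma.\qquad∎$$

### 5.2 The strategy of the TSO

It remains to keep the actual state below $z$ without losing control of its lowest potential.

**Theorem 5.2** *Suppose that Assumption 1 holds and that $\Gamma>0$ satisfies (3). Let $K:=10^9\kappa^{10}$. Then there is a strategy such that*

$$\operatorname{sp}(\pi(t))\le K\Gamma\qquad\text{for all }t\ge0,$$

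*for every initial state of spread at most $\Gamma$ and every measurable $\ell:[0,\infty)\to L(b)$. In particular,*

$$\Psi_W(b)\le K\,\Phi(\hat b)\qquad\text{for all }W\in[0,\infty].$$

**Proof** We maintain the invariant that the spread is at most $2M$ at the start of each phase. Consider one phase and let it start at time $0$. After a shift, we have $\pi(0)\in[-M,M]^V$. After a reflection if necessary, we also have $\mu(\{u:\pi_u(0)\le0\})\ge1/2$.

*Upper trajectory.* Let $z$ be given by Lemma 5.1 for $z_u(0):=\max\{\pi_u(0),R\}$. Let $e^+$ be the nomination $e(\sigma)$ that it uses in the current period. Both depend only on $\pi(0)$. We have $z\ge0$ and $z(0)\ge\pi(0)$.

*Lower trajectory.* Let $e^-:=-b^-+B^-\mu\in N(\hat b)$, and take the corresponding vector $w^-$ from Lemma 4.1. Define

$$y(t):=w^--(M+\Gamma+\beta t).$$

Then $y\le-M$, so $y(0)\le\pi(0)$. Moreover,

$$\tfrac{d}{dt}\rho(y)\le-\beta c\le-B^-\mu=-b^--F^{e^-}(y).$$

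*Feedback.* Let $\vartheta(\xi):=\min\{1,\max\{0,1+\xi/M\}\}$. For an active element $a=(u,v)$, put $s_a^\pm:=e^\pm(V_a)$. Let $k(a):=u$ if $s_a^+\ge s_a^-$, and $k(a):=v$ otherwise. The TSO uses

$$Q_a(\pi_u,\pi_v):=\big[s_a^-+\vartheta(\pi_{k(a)})(s_a^+-s_a^-)\big]_a(\pi_u-\pi_v).$$

By the choice of $k(a)$, the set point is nondecreasing in $\pi_u$ and nonincreasing in $\pi_v$. Hence $Q$ is a feedback. Its divergence equals $F^{e^+}$ on nonnegative vectors and $F^{e^-}$ on vectors that are at most $-M$.

*Comparison.* Under this single feedback, $z$ is thus a solution for the load $b^+$, and $y$ is a subsolution for the load $-b^-$. Applying Lemma 3.1 period by period gives $y\le\pi\le z$ throughout the phase, whatever the traders do. At the end of the phase,

$$\operatorname{sp}(\pi(nT))\le(M-5n\Gamma)+(M+\Gamma+4n\Gamma)\le2M,$$

which restores the invariant. During the phase,

$$\operatorname{sp}(\pi(t))\le2M+2R\le82\kappa R=4100\kappa^3n\Gamma\le K\Gamma.$$

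The last claim follows since every $\Gamma>\Phi(\hat b)$ satisfies (3). ∎

The strategy never observes the loads. Within a phase, each active element reads only the potentials at its own two ends. For Weymouth networks, we obtain a certificate in terms of the usual potential bounds.

**Corollary 5.3** *Consider a Weymouth network that satisfies Assumption 1 and has common potential bounds $\pi^-<\pi^+$. Suppose that every nomination in $N(\hat b)$ has a stationary state within these bounds, and let $\theta:=1/(2\sqrt K)$. Then, starting from a state of spread zero, the TSO can respect the bounds for every measurable load flow in $L(\theta b)$ as long as the level stays in the middle half of $[\pi^-,\pi^+]$. For time-varying nominations and an initial level in that range, the bounds hold forever.*

**Proof** In Example 2.1, the map $(\pi,q)\mapsto(\theta^2\pi,\theta q)$ preserves (1), because it multiplies the potential change at each active element by $\theta^2\le1$. The augmented booking of $\theta b$ is $\theta\hat b$. Hence $\theta b$ satisfies (3) with $\Gamma=\theta^2(\pi^+-\pi^-)$. By Theorem 5.2, every potential stays within $(\pi^+-\pi^-)/4$ of the level. ∎

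**Remark 5.4** The factors $K$ and $\theta$ do not depend on $|V|$, so they do not deteriorate when the spatial discretization is refined. Furthermore, our assumptions are preserved if each $\pi_u$ is replaced by $\pi_u-\pi_u^0$ for a fixed vector $\pi^0$. Theorem 5.2 therefore also holds if all spreads are measured relative to a reference profile, such as the midpoints of node-dependent bounds.

## 6 A converse for passive networks

We now show that, in passive networks, temporarily unbalanced load flows expose the bottlenecks of the augmented booking. Let every arc be a pipe with

$$f_a^\pm(y)=\operatorname{sgn}(y)\,(|y|/\Lambda_a)^{1/r}\tag{9}$$

for a common exponent $r>0$ and $\Lambda_a>0$. The Weymouth equation corresponds to $r=2$. We assume $B^+,B^->0$ and set $\omega:=B/\min\{B^+,B^-\}$.

There is only one feedback. Its divergence satisfies $F(-x)=-F(x)$ and $F(k^rx)=kF(x)$ for $k>0$. Since the flow laws are strictly increasing and $G$ is connected, we also have

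$$F(x)(Z)>F(x')(Z)\quad\text{whenever}\quad Z=\{u:x_u-x'_u>\xi\}\notin\{\emptyset,V\}.\tag{10}$$

We first extract stationary information from a trajectory in which the traders drain the network.

**Lemma 6.1** *Let $0<W<\infty$ and $\Psi:=\Psi_W(b)<W/2$. For every $D\subseteq V$ with $b^-(D)\ge B^-/2$, there is $y^D\in[0,\Psi]^V$ such that*

$$F_u(y^D)\ge\frac{b_u^++\beta c_u}{8\kappa\omega}\qquad\text{for all }u\notin D.$$

**Proof** Consider the constant load flow

$$\ell_u:=\frac{b_u^+}{4\omega}-\frac{B}{2\omega}\cdot\frac{b_u^-}{b^-(D)}\,\mathbf 1_{\{u\in D\}}.$$

We have $\ell\in L(b)$ and $\ell(V)\le-B/(4\omega)$. Start from the constant state $\lambda_0$, and let $\tau$ be the time at which the level reaches $\lambda_0-W$. Since $|\ell(V)|\,\tau\le\kappa CW$, the number $\eta:=W/(2\tau)$ is at least $\beta/(8\kappa\omega)$. Define

$$y_u:=\min_{0\le t\le\tau}\big(\pi_u(t)+\eta t\big),$$

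and let $t_u$ be a minimizer. We have $\pi_u(\tau)+\eta\tau\le\lambda_0-W/2+\Psi<\lambda_0$. Hence $t_u>0$, and therefore $\dot\pi_u(t_u)\le-\eta$.

The inequality $y\le\pi(t_u)+\eta t_u$ holds at all nodes and is tight at $u$. It follows that

$$F_u(y)\ge F_u(\pi(t_u))=\ell_u-\rho_u'(\pi_u(t_u))\,\dot\pi_u(t_u)\ge\ell_u+\eta c_u.$$

For $u\notin D$, this gives the required bound. Finally, $y_v-y_u\le\pi_v(t_u)-\pi_u(t_u)\le\Psi$ holds for all $u,v\in V$, so we can take $y^D:=y-\min y$. ∎

These vectors bound all stationary states of the augmented booking.

**Theorem 6.2** *Consider a passive network with flow laws (9) and a booking with $B^+,B^->0$. Let $0<W<\infty$, $K:=10^9\kappa^{10}$, and $K':=4(384\kappa^3\omega)^r$. Then*

$$\min\Big\{\frac W2,\ \frac{\Phi(\hat b)}{K'}\Big\}\le\Psi_W(b)\le K\,\Phi(\hat b).$$

**Proof** The upper bound is Theorem 5.2. For the lower bound, suppose that $\Psi:=\Psi_W(b)<W/2$, and let $e\in N(\hat b)$.

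A vector $x$ with $F(x)=e$ exists. Indeed, the function $\sum_{a=(u,v)}\int_0^{x_u-x_v}f_a^+(y)\,dy-\langle e,x\rangle$ has gradient $F(x)-e$ and is coercive modulo constants. We have

$$F(x)\le d:=12\kappa^2(b^++\beta c),\qquad d(V)\le24\kappa^2B.$$

Let $k:=96\kappa^3\omega$. Then the vectors of Lemma 6.1 satisfy $F_u(k^ry^D)\ge d_u$ for $u\notin D$.

Let $\alpha$ be a median of $x$ with respect to the weights $b^-$. Lemma 6.1 applies both to $D:=\{u:x_u\le\alpha\}$ and to $U:=\{u:x_u\ge\alpha\}$. The set $Z:=\{u:x_u-k^ry_u^D>\alpha\}$ is disjoint from $D$. If it were nonempty, (10) would give $F(x)(Z)>d(Z)$, a contradiction. Hence

$$\max x\le\alpha+k^r\Psi.$$

Next, let $m$ be a median of $x$ with respect to the weights $c$, and suppose that $\alpha>m+(4k)^r\Psi$. Then the set $Z':=\{u:x_u+(4k)^ry_u^U<\alpha\}$ contains $\{u:x_u\le m\}$ and is disjoint from $U$. Applying (10) to $-x$ and $(4k)^ry^U$ yields

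$$F(-x)(Z')>4\,d(Z')\ge48\kappa^2\beta\,C/2=24\kappa^2B.$$

This contradicts $F(-x)(Z')=F(x)(V\setminus Z')\le d(V)$.

We conclude that $\max x\le m+2(4k)^r\Psi$. By reflection, $\min x\ge m-2(4k)^r\Psi$. Hence $\operatorname{sp}(x)\le K'\Psi$ for every $e\in N(\hat b)$. ∎

In particular, whenever $\Psi_W(b)<W/2$, the worst case over all load trajectories and an infinite horizon agrees with $\Phi(\hat b)$ up to factors that depend only on $\kappa$, $r$, and $\omega$. For $r=2$, the value $\Phi(\hat b)$ is the maximum stationary potential difference of Labbé et al. (2020), evaluated for the augmented booking.

## 7 Conclusion

Stationary booking models treat the linepack as a free decision of the TSO. We have shown that they yield a transient guarantee if the linepack is also treated as a trader. For active elements that lie on no cycle and realize an interval of flows, the loss is a factor that depends only on the storage law. For passive power-law networks with comparable entry and exit totals, the resulting stationary problem also gives the correct order of magnitude, up to the cap set by the imbalance tolerance.

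Several questions remain open. We have not optimized the constants, and practical use would require much smaller ones. Our set points come from Brouwer's theorem, and we give no efficient method to compute them. We prove no converse for active networks or for nominations that are balanced at all times. Finally, active elements on cycles, minimum-flow thresholds, and the inertia of the gas are not covered.
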